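# Honest Confidence Intervals for Partial Envelope Regression and the Limits of the Efficiency Gain

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study how much of the efficiency gain promised by a partial envelope can be delivered by a confidence interval that is valid throughout the model. Assuming normal errors and a known upper bound on the envelope dimension, we construct an interval whose coverage error tends to zero uniformly over all parameter values and all numbers of responses. Asymptotically it is never longer than the least squares interval. At well-conditioned parameters for which the bound is the true dimension, it attains the envelope variance when the number of responses $r$ is of smaller order than the sample size $n$. This range is sharp. If in addition the error covariance matrix is well conditioned and the coefficients of interest are well conditioned with full column rank, then every uniformly valid interval loses part of the gain when $r/n$ stays away from zero, and all of it when $r/n\to\infty$. For covariance matrices with distinct eigenvalues, we also characterize when a partial envelope is more efficient than the full envelope.

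*Some key words:* Control variate; Envelope model; Hypercontractivity; Krylov matrix; Uniform coverage.

## 1. INTRODUCTION

Su & Cook (2011) proposed partial envelopes for the multivariate linear model

$$Y=\mu+\beta_1X_1+\beta_2X_2+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$

where $Y\in\mathbb R^r$, $\Sigma>0$, the predictors $X_1\in\mathbb R^{p_1}$ and $X_2\in\mathbb R^{p_2}$ are fixed and centered, $p=p_1+p_2$, and $\beta_1$ is of interest. Their method, like that of Cook et al. (2010), can reduce asymptotic standard errors enormously. In their data example the reduction for one coefficient is by a factor of about 64. The bootstrap standard deviation for that coefficient, however, is almost ten times the asymptotic one. It is therefore natural to ask how much of the gain can safely be claimed.

Call a sequence of confidence intervals honest if its smallest coverage probability over the model is asymptotically at least the nominal level. The usual envelope interval is not honest, as we show in §2. In §3 we construct an honest interval, with a finite-sample bound on its coverage error that involves neither the parameters nor $r$. Under conditioning assumptions it achieves the whole gain when $r=o(n)$. In §4 we prove, under somewhat stronger conditioning assumptions, that no honest interval achieves the whole gain unless $r=o(n)$, and that none achieves any of it when $n=o(r)$.

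The inference theory for envelopes known to us is pointwise. It includes asymptotic normality (Cook et al., 2010; Su & Cook, 2011), consistent selection of the dimension (Zhang & Mai, 2018), bootstrap theory for weighted estimators (Eck & Cook, 2017; Eck, 2020) and oracle properties under sparsity (Su et al., 2016). Pointwise results can mislead near singularities of a model (Drton, 2009), much as they do after model selection (Leeb & Pötscher, 2005). A general remedy is to maximize a $p$-value over a confidence set for the nuisance parameters (Berger & Boos, 1994; Chaudhuri & Zivot, 2011). Its efficiency theory is for fixed dimension, whereas the nuisance parameter here includes a subspace of $\mathbb R^r$.

Our construction treats the polynomial equations that define the model as control variates (Lavenberg & Welch, 1981). Unbiased estimates of polynomial constraints were used to test singular hypotheses by Sturma et al. (2024), and were combined with Gaussian hypercontractivity by Leung & Sturma (2024). We use those ideas for efficient estimation. The closest precedent for the growth condition is the efficient estimation of functionals of principal components by Koltchinskii et al. (2020). The lower bound hides a perturbation in many coordinates, in the manner of Ritov & Bickel (1990) and Robins et al. (2009). Proofs are given in the appendices.

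## 2. PARTIAL ENVELOPES

The partial envelope $\mathcal E_1$ is the smallest reducing subspace of $\Sigma$ that contains $\mathrm{span}(\beta_1)$. Let $u_1$ be its dimension. For a given $d$ with $1\le d<r$, let $\Theta_d$ be the set of $\theta=(\beta_1,\Sigma)$ with $u_1\le d$; the parameters $\mu$ and $\beta_2$ are unrestricted.

We assume that the design has full rank and transform $X_1$ linearly so that its residuals from the regression on $X_2$ have sample covariance matrix $I_{p_1}$. This does not change $\mathcal E_1$. The least squares estimator $B$ of $\beta_1$ then has independent columns with covariance matrix $\Sigma/n$. It is independent of $n-p-1$ orthonormal residual contrasts, which are independent $N(0,\Sigma)$ vectors. The target is

$$\psi=a^T\beta_1c,\qquad \|a\|=\|c\|=1,$$

which up to scale covers any single coefficient. The least squares estimator of $\psi$ has variance $\sigma^2_{\rm std}/n$, where $\sigma_{\rm std}^2=a^T\Sigma a$.

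Suppose that $u_1=d$. Let $\Gamma$ be a semi-orthogonal basis matrix for $\mathcal E_1$, and put $\eta=\Gamma^T\beta_1$ and $\Omega=\Gamma^T\Sigma\Gamma$. Let $q_1,\dots,q_{r-d}$ be orthonormal eigenvectors of $\Sigma$ spanning $\mathcal E_1^\perp$, with eigenvalues $\lambda_j$, and put $a_j=q_j^Ta$. Define

$$J_j=\{\eta,\ (\Omega-\lambda_jI_d)\Omega^{-1/2}\},\qquad \Pi_j=J_j^T(J_jJ_j^T)^{-1}J_j,\qquad \bar c=(c^T,0)^T\in\mathbb R^{p_1+d}.$$

The matrix $J_j$ has full row rank, since otherwise an eigenvector of $\Omega$ would be orthogonal to $\eta$ and $u_1$ would be less than $d$. In these coordinates, Proposition 1 of Su & Cook (2011) gives the asymptotic variance of the partial envelope estimator of $\psi$ as

$$\sigma^2_{\rm env}=a^T\Gamma\Omega\Gamma^Ta+\sum_ja_j^2\lambda_j\|\Pi_j\bar c\|^2.\tag{2}$$

The gain is thus a sum over the immaterial eigenvectors,

$$\sigma^2_{\rm std}-\sigma^2_{\rm env}=\sum_jg_j,\qquad g_j=a_j^2\lambda_j\|(I-\Pi_j)\bar c\|^2.$$

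Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. A sequence of possibly randomized intervals $I_n$ is honest for $\Theta_d$ if

$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta_d,\,\mu,\,\beta_2}\mathrm{pr}(\psi\in I_n)\ge1-\alpha.$$

Here $r$, $a$, $c$ and the design may change with $n$, while $d$ and $p_1$ are fixed. The usual interval is centered at the maximum likelihood estimator of dimension $d$ and has half-length $z\hat\sigma_{\rm env}n^{-1/2}$, where $\hat\sigma^2_{\rm env}$ is the plug-in version of (2).

**PROPOSITION 1.** *Let $p_1=1$, let $r$ and $p$ be fixed, and let $\psi$ be an element of $\beta_1$. For every $\alpha$, the upper limit of the smallest coverage probability of the usual interval over $\Theta_d$ is at most $d/r$.*

The failure occurs for weak signals. The estimated envelope then often misses the direction of the signal, and the estimated standard error collapses.

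## 3. HONEST INTERVALS

### 3·1. *Definition*

An envelope is a Krylov subspace (Cook et al., 2007). In particular, the $r\times p_1(d+1)$ matrix

$$K(\theta)=(\beta_1,\Sigma\beta_1,\dots,\Sigma^d\beta_1)$$

has rank at most $d$ on $\Theta_d$. Take any $V\in\mathbb R^{r\times d}$ and $U\in\mathbb R^{p_1(d+1)\times d}$, and any matrix $W$ of the same size as $K(\theta)$, with columns $w_l$. Writing $e_l$ for the standard basis vectors, define

$$F_W(\theta)=\sum_{l=1}^{p_1(d+1)}\det\{(V,w_l)^TK(\theta)(U,e_l)\}.\tag{3}$$

This is a polynomial in $\theta$ of degree at most $L=(d+1)^2$, and it vanishes on all of $\Theta_d$. An unbiased estimate of $F_W(\theta)$ therefore has mean zero however badly $V$, $U$ and $W$ are chosen. Those matrices will affect the length of the interval but not its validity.

Choose a number of batches $m\ge3$, put $M=(m+1)L$, and assume that $n-p-1\ge(p_1+1)M$. The interval is computed in four steps.

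*Step 1: replication.* Arrange $p_1(M-1)$ of the residual contrasts into $r\times p_1$ matrices $E_2,\dots,E_M$. Let $(H_{li})$ be an $M\times M$ orthogonal matrix whose first column has all entries $M^{-1/2}$, and set

$$B_l=B+(M/n)^{1/2}\sum_{i=2}^MH_{li}E_i\qquad(l=1,\dots,M).$$

Divide the other contrasts into $M$ groups of the largest possible common size $\nu$, and let $S_l$ be the average outer product in group $l$. The pairs $(B_l,S_l)$ are independent and identically distributed with mean $\theta$. The columns of $B_l$ are independent with covariance matrix $M\Sigma/n$, and $B_l$ is independent of $S_l$. This is a version of Gaussian data splitting (Rasines & Young, 2023). Group the pairs into batches $0,\dots,m$ of size $L$.

*Step 2: pilot.* Let $\theta_0=(B_0,S_0)$ be the average of batch 0. Let $V$ contain the $d$ leading left singular vectors of $K(\theta_0)$, and let $U=K(\theta_0)^\dagger V$. Write $G_1$ and $G_2$ for the gradients of $a^T\beta_1c-F_W(\theta)$ with respect to $\beta_1$ and $\Sigma$, with $G_2$ symmetric, and put

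$$v(W;\theta)=\mathrm{tr}(G_1^T\Sigma G_1)+2\,\mathrm{tr}\{(G_2\Sigma)^2\}.$$

This is the delta-method variance, and it is a convex quadratic in $W$. Let $\hat W$ minimize

$$v(W;\theta_0)+\rho\|W\|_F^2,\qquad \rho=\{m(1+\mathrm{tr}\,S_0)/n\}^{1/4}.$$

*Step 3: controls.* For $k=1,\dots,m$, let $y_k$ be the average of $a^TB_lc$ over batch $k$. Expand $F_{\hat W}$ as a sum of products of terms $w^T\Sigma^i\beta_1u$. In each product, replace the occurrences of $\beta_1$ and $\Sigma$ by the corresponding members of distinct pairs from batch $k$, and average over all such assignments. Call the result $x_k$. Given the pilot, $E(y_k)=\psi$ and $E(x_k)=F_{\hat W}(\theta)$.

*Step 4: regression.* Regress $y_k$ on $x_k$ by least squares, omitting $x_k$ if it is identically zero. Let $\hat\psi$ be the intercept and $s^2$ the average squared residual. The interval is

$$\hat I=\hat\psi\pm zsm^{-1/2}.$$

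No optimization over a Grassmann manifold is required.

### 3·2. *Coverage*

**THEOREM 1.** *There is a constant $C$, depending only on $d$, with the following properties. Under model (1), for every $r$, every $n$ and $m$ allowed in §3·1, and every $\theta\in\Theta_d$,*

$$\sup_t\big|\mathrm{pr}\{m^{1/2}(\hat\psi-\psi)/s\le t\}-\Phi(t)\big|\le Cm^{-1/3}.$$

*Moreover, with probability at least $1-Cm^{-1/3}$, the half-length of $\hat I$ is at most $(1+Cm^{-1/3})z\sigma_{\rm std}n^{-1/2}$.*

The theorem requires no eigenvalue gap, no minimum signal and no bound on the condition number. The envelope need not be identified, and $r$ may exceed $n$. Thus $\hat I$ is honest whenever $m\to\infty$, and its coverage tends to exactly $1-\alpha$ even at singular points of the model. The reason is that the kurtosis of a polynomial in normal variables is bounded in terms of its degree alone.

For coverage of at least $1-\alpha$ at every sample size, replace $\alpha$ by $\alpha-2Cm^{-1/3}$ when this is positive, and use the ordinary $t$ interval otherwise. This does not affect the asymptotic length.

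### 3·3. *Length*

Fix a constant $C_0$. We call $\theta$ regular if

- $u_1=d$;
- the spectral norms of $\beta_1$, $\Sigma$ and $\Omega^{-1}$ are at most $C_0$;
- the $d$th singular value of $(\beta_1,\Sigma\beta_1,\dots,\Sigma^{d-1}\beta_1)$ is at least $1/C_0$.

Any fixed parameter with $u_1=d$ is regular for some $C_0$. The material and immaterial parts of $\Sigma$ may share eigenvalues.

**THEOREM 2.** *Consider a sequence of regular parameters, and suppose that $m\to\infty$, $p/n\to0$ and $m(1+\mathrm{tr}\,\Sigma)/n\to0$. Then the half-length of $\hat I$ is at most $\{z\sigma_{\rm env}+o_p(1)\}n^{-1/2}$.*

When $r=o(n)$, the choice $m=\lfloor(n/r)^{1/2}\rfloor$ meets the conditions on $m$. Since only the trace of $\Sigma$ enters, the theorem also applies with $r>n$ if the spectrum decays sufficiently fast.

### 3·4. *Partial versus full envelopes*

The full envelope $\mathcal E$ is defined like $\mathcal E_1$, with $(\beta_1,\beta_2)$ in place of $\beta_1$. Su & Cook (2011) compared the two estimators of $\beta_1$ when $\mathcal E=\mathbb R^r$ and when $\mathcal E=\mathcal E_1$, and left the general comparison open. Let $\beta_2^*$ be the coefficient of $X_2$ after $X_1$ is replaced by its residual from the regression on $X_2$.

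**PROPOSITION 2.** *Suppose that $\Sigma$ has distinct eigenvalues and that both envelopes are fitted with their true dimensions. The asymptotic covariance matrix of the partial envelope estimator of $\beta_1$ is less than or equal to that of the full envelope estimator if and only if*

$$\beta_1^T\Sigma\{(\Sigma-\lambda I_r)^\dagger\}^2\beta_2^*=0$$

*for every eigenvalue $\lambda$ whose eigenvector lies in $\mathcal E^\perp$. The reverse inequality holds if and only if $\mathcal E_1=\mathcal E$.*

When $\mathcal E_1\ne\mathcal E\ne\mathbb R^r$, neither estimator dominates unless these equations happen to hold. With control variates there is no need to choose. Orthonormalize all the predictors, replicate the whole coefficient matrix in Step 1 with the larger value of $L$, and use one control from each envelope in Step 4. Lemma 1 in Appendix 1 allows several controls. Hence Theorem 1 continues to hold when both dimension bounds are correct. If the conditions of Theorem 2 hold for both envelopes and $p$ is fixed, that theorem holds with the smaller of the two variances, because adding a control cannot increase the residual variance.

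## 4. LIMITS TO THE GAIN

We call $\theta$ strongly regular if it is regular, $\|\Sigma^{-1}\|\le C_0$, and the $p_1$th singular value of $\beta_1$ is at least $1/C_0$. In particular, $p_1\le d$.

**THEOREM 3.** *Consider a sequence of strongly regular parameters along which $r/n\to\gamma\in[0,\infty]$ and $\sigma_{\rm env}$ and $\sigma_{\rm std}$ converge; use the same symbols for their limits. Let $I_n$ be any intervals whose half-length along this sequence is at most $\{z\tau+o_p(1)\}n^{-1/2}$ for a constant $\tau$.*

*(i) If $I_n$ is honest for $\Theta_d$, then*

$$\tau^2\ge\sigma^2_{\rm env}+\kappa(\gamma)(\sigma^2_{\rm std}-\sigma^2_{\rm env}),\qquad\kappa(\gamma)=\frac{\gamma}{\{(\gamma+C_1)^{1/2}+C_1^{1/2}\}^2},$$

*where $\kappa(\infty)=1$ and $C_1>0$ depends only on $C_0$, $d$ and $p_1$.*

*(ii) If $I_n$ is honest for $\Theta_{d+k}$, where $k$ is fixed and $d+k\le r$, then*

$$\tau^2\ge\sigma_{\rm env}^2+\limsup_{n\to\infty}\{g_{(1)}+\dots+g_{(k)}\},$$

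*where $g_{(1)}\ge g_{(2)}\ge\cdots$ are the ordered $g_j$.*

The bound applies along every such sequence, and the intervals may even be designed with that sequence in mind. Theorems 1–3 give the following threshold.

**COROLLARY 1.** *Consider a sequence of strongly regular parameters with $p/n\to0$ and $\sigma^2_{\rm std}-\sigma^2_{\rm env}$ bounded away from zero. Intervals that are honest for $\Theta_d$ and have half-length at most $\{z\sigma_{\rm env}+o_p(1)\}n^{-1/2}$ along this sequence exist if and only if $r/n\to0$. If $r/n\to\infty$, no honest interval has half-length at most $\{z(1-\epsilon)\sigma_{\rm std}+o_p(1)\}n^{-1/2}$ for any $\epsilon>0$.*

The idea behind part (i) is as follows. Tilt the envelope randomly towards many immaterial directions, and make a correlated random change in the immaterial covariance matrix. Each change is too diffuse to be detected reliably. Their product is nevertheless almost deterministic and of order $n^{-1/2}$, and it can cancel the change in $\Sigma$ that would otherwise reveal a shift in $\psi$.

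Part (ii) concerns overstatement of the dimension. Su & Cook (2011) found by simulation that the point estimator can remain much better than least squares in that case. Honest intervals are less forgiving: allowing $k$ extra dimensions forfeits the $k$ largest terms of the gain. Some outside knowledge of the dimension is therefore essential. This is a failure of adaptation of the kind described by Low (1997).

## 5. EXAMPLE

Let $p_1=d=1$. The polynomial (3) then has the form

$$(v^T\beta_1)(w^T\Sigma\beta_1)-(v^T\Sigma\beta_1)(w^T\beta_1),$$

which vanishes for all $v$ and $w$ when $\beta_1$ is an eigenvector of $\Sigma$.

Suppose that $\|\beta_1\|=1$, that the material eigenvalue is 1, that all immaterial eigenvalues are 100, and that $a$ is orthogonal to $\beta_1$. Then $\sigma^2_{\rm std}=100$ and $\sigma^2_{\rm env}=100/9802$. If $r+p=o(n)$, the honest interval $\hat I$ is asymptotically about 99 times shorter than the least squares interval. If $r/n\to\infty$, formula (2) still promises that factor, but no honest interval improves on least squares. The gain is also lost, for any $r$, if we know only that $u_1\le2$, as is seen by taking $q_1=a$ in Theorem 3(ii).

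Our results establish what is attainable, and they do not give a calibrated method for small samples. The constant in Theorem 1 grows rapidly with $d$, the interval depends on how the residual contrasts are chosen and grouped, and normality is used throughout. We have not determined the best possible length when $0<\gamma<\infty$.

## APPENDIX 1: TWO LEMMAS

We use Gaussian hypercontractivity in the following form (Janson, 1997, Theorem 5.10). If $f$ is a polynomial of degree at most $D$ in jointly normal variables, then $(E|f|^q)^{1/q}\le(q-1)^{D/2}(Ef^2)^{1/2}$ for $q\ge2$.

**LEMMA 1.** *Let $(y_k,x_k)\in\mathbb R\times\mathbb R^J$, $k=1,\dots,m$, be independent copies of a vector whose coordinates are polynomials of degree at most $D$ in jointly normal variables. Suppose that $E(y_k)=\psi$, $E(x_k)=0$ and $\sigma^2=\min_b\mathrm{var}(y_k-b^Tx_k)>0$. Define $\hat\psi$ and $s$ as in Step 4. Then, with $C$ depending only on $D$ and $J$,*

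$$\sup_t|\mathrm{pr}\{m^{1/2}(\hat\psi-\psi)/s\le t\}-\Phi(t)|\le Cm^{-1/3},\qquad\mathrm{pr}(|s/\sigma-1|>Cm^{-1/3})\le Cm^{-1/3}.$$

*Proof.* We may assume that $m$ is large. After removing linear dependences and transforming $x_k$, we have $\mathrm{var}(x_k)=I$ and $y_k=\psi+b^Tx_k+\sigma e_k$, where $e_k$ has mean zero and unit variance and is uncorrelated with $x_k$. By hypercontractivity, $e_k$ and the coordinates of $x_k$ have bounded eighth moments. Hence the sample means of

$$e_k,\qquad x_k,\qquad x_ke_k,\qquad e_k^2-1,\qquad x_kx_k^T-I$$

have fourth moments of order $m^{-2}$. Outside an event of probability $Cm^{-1/3}$, they are all at most $m^{-5/12}$ in norm.

In that case the fitted slope satisfies $\|\hat b-b\|\le C\sigma m^{-5/12}$, and $|s/\sigma-1|\le Cm^{-5/12}$. Also

$$m^{1/2}(\hat\psi-\psi)/\sigma=m^{1/2}\bar e-m^{1/2}(\hat b-b)^T\bar x/\sigma=m^{1/2}\bar e+O(m^{-1/3}).$$

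The Berry–Esseen theorem applied to $\bar e$ completes the proof. □

**LEMMA 2.** *Let $\zeta_j$ be independent vectors of arbitrary dimensions, distributed as $N(0,I)$ under $P_n$ and as $N(\mu_j,I+D_j)$ under $Q_n$. Suppose that $\max_j\|D_j\|_F\to0$ and $\sum_j(\|\mu_j\|^2+\|D_j\|_F^2/2)\to\omega<\infty$. Then, under $P_n$,*

$$\log\frac{dQ_n}{dP_n}=\sum_j\{\mu_j^T\zeta_j+(\zeta_j^TD_j\zeta_j-\mathrm{tr}\,D_j)/2\}-\omega/2+o_p(1),$$

*and the sum converges in distribution to $N(0,\omega)$.*

*Proof.* Diagonalizing each $D_j$ reduces the problem to scalar coordinates with laws $N(\mu,1+\delta)$. The log likelihood ratio for such a coordinate is

$$\mu\zeta+\delta(\zeta^2-1)/2-(\mu^2+\delta^2/2)/2$$

plus a remainder whose mean and variance are $O\{|\delta|(\mu^2+\delta^2)\}$. The logarithm of the characteristic function of $\mu\zeta+\delta(\zeta^2-1)/2$ at a fixed $t$ is $-t^2(\mu^2+\delta^2/2)/2$, with an error of the same order. Summing over coordinates gives both claims. □

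## APPENDIX 2: PROOFS

Except in the proof of Proposition 2, we write $\beta$ for $\beta_1$. In the proofs of Theorems 2 and 3, $C$ denotes constants that depend only on $C_0$, $d$ and $p_1$.

*Proof of Proposition 1.* Let $\psi$ be the last element of $\beta$. Take $\Sigma$ diagonal with distinct entries $\sigma_{jj}$, and take $\beta=tn^{-1/2}e_r$ with $t\ne0$. Let $S$ be the residual covariance matrix. The estimated envelope is spanned by the minimizer $G$ of

$$\{\log|G^TSG|+\log|G_0^TSG_0|-\log|S|\}+\log\{1+B^TG_0(G_0^TSG_0)^{-1}G_0^TB\},$$

where $(G,G_0)$ is orthogonal (Su & Cook, 2011, §3·2).

The first term vanishes at spans of $d$ eigenvectors of $S$. With probability tending to one it is at least a positive constant times $\|G_0^TSG\|_F^2$, and hence at least a positive constant times the squared distance to the nearest such span. The second term is uniformly $O_p(n^{-1})$. The minimizer is therefore within $O_p(n^{-1/2})$ of a coordinate subspace. With probability tending to one, this subspace corresponds to the $d$ largest values of $nB_j^2/\sigma_{jj}$.

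If coordinate $r$ is not among them, then $e_r^T\hat\Gamma$ and $\hat\eta$ are $O_p(n^{-1/2})$, while the estimates of $(J_jJ_j^T)^{-1}$ are $O_p(1)$. The estimate of $\psi$ and $\hat\sigma^2_{\rm env}$ are then both $O_p(n^{-1})$. The whole interval lies within $O_p(n^{-1})$ of zero and misses $tn^{-1/2}$. The limiting probability that coordinate $r$ is selected tends to $d/r$ as $t\to0$. □

*Proof of Theorem 1.* Condition on the pilot. The pairs $(y_k,x_k)$ are independent and identically distributed, with means $\psi$ and $F_{\hat W}(\theta)=0$. They are polynomials of degree at most $2L$ in normal variables.

The residual variance $\sigma^2$ is positive. Otherwise some $y_k-bx_k$ would be almost surely constant. The laws of a batch at different parameter values are mutually absolutely continuous, so taking expectations would show that $\psi$ is constant on $\Theta_d$. This is false, since $(tac^T,I_r)\in\Theta_1$ for every $t$.

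Lemma 1 now applies, and its constants do not depend on the pilot. The statement about length follows from $\sigma^2\le\mathrm{var}(y_k)=(m+1)\sigma^2_{\rm std}/n$. □

*Proof of Theorem 2.* Put $\epsilon_n=m(1+\mathrm{tr}\,\Sigma)/n$. The assumptions imply that $M\nu/n\to1$. By Lemma 1, it is enough to show that, given the pilot,

$$(n/m)\,\mathrm{var}(y_k-x_k)\le\sigma^2_{\rm env}+o_p(1).\tag{A1}$$

We first find an efficient control for known $\theta$. Write $K=K(\theta)$ and take $V=\Gamma$ and $U=K^\dagger\Gamma$; denote the corresponding variance function by $v^*(W)$. Near $\theta$, the Schur complement formula gives

$$F_W=\det(V^TKU)\,\mathrm{tr}[W^T\{K-KU(V^TKU)^{-1}V^TK\}].$$

At $\theta$ itself the determinant is 1 and the matrix in braces is zero. The differential there is consequently

$$dF_W=\mathrm{tr}\{W^T(I-\Gamma\Gamma^T)(dK)(I-K^\dagger K)\}.\tag{A2}$$

Fix $j$, and write $(I-\Pi_j)\bar c=(\xi^T,y^T\Omega^{1/2})^T$. This vector lies in the kernel of $J_j$, so

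$$\eta\xi+(\Omega-\lambda_jI)y=0.$$

By regularity $\|y\|\le C$, and $y=\sum_{l=0}^{d-1}\Omega^l\eta b_l$ for vectors $b_l$ with $\|b_l\|\le C$. Define $f_0,\dots,f_d\in\mathbb R^{p_1}$ by the polynomial identity

$$\sum_{i=0}^dt^if_i=\xi+(t-\lambda_j)\sum_{l=0}^{d-1}t^lb_l,$$

and stack them in a vector $f^{(j)}$. Then $\|f^{(j)}\|\le C$ and $Kf^{(j)}=\Gamma\{\eta\xi+(\Omega-\lambda_jI)y\}=0$. Furthermore,

$$q_j^Td(\Sigma^i\beta)=\lambda_j^iq_j^Td\beta+q_j^T(d\Sigma)\Gamma\sum_{l<i}\lambda_j^{i-1-l}\Omega^l\eta.$$

The polynomial identity shows that $\sum_i\lambda_j^if_i=\xi$ and $\sum_{i>l}\lambda_j^{i-1-l}f_i=b_l$. It follows that

$$q_j^T(dK)f^{(j)}=R_j(I-\Pi_j)\bar c,\qquad R_j=\{q_j^Td\beta,\ q_j^T(d\Sigma)\Gamma\Omega^{-1/2}\}.$$

Set $W^*=\sum_ja_jq_jf^{(j)T}$, so that $\|W^*\|_F\le C$. By (A2),

$$d(a^T\beta c-F_{W^*})=a^T\Gamma\Gamma^T(d\beta)c+\sum_ja_jR_j\Pi_j\bar c.$$

In the delta-method variance, the $R_j$ have covariance matrices $\lambda_jI$ and are uncorrelated with one another and with $\Gamma^Td\beta$. Comparison with (2) gives $v^*(W^*)=\sigma^2_{\rm env}$.

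We next account for the pilot. For $N$ independent $N(0,\Sigma)$ vectors, the expected spectral-norm error of the average outer product is at most a universal constant times $(\|\Sigma\|\,\mathrm{tr}\,\Sigma/N)^{1/2}+\mathrm{tr}\,\Sigma/N$ (Koltchinskii & Lounici, 2017). Hence

$$\|B_0-\beta\|_F+\|S_0-\Sigma\|=O_p(\epsilon_n^{1/2}),$$

and $\|K(\theta_0)-K\|_F$ has the same order. The matrix $K$ has rank $d$, and its $d$th singular value is at least $1/C_0$. Perturbation of singular subspaces therefore gives an orthogonal $O$ such that $VO-\Gamma$ and $UO-K^\dagger\Gamma$ are $O_p(\epsilon_n^{1/2})$. Replacing $(V,U)$ by $(VO,UO)$ leaves (3) unchanged.

The gradients of $F_W$ are sums of a bounded number of rank-one matrices and their transposes. Each is a product of bounded factors and one column of $W$. Thus, uniformly in $W$, both $v(W;\theta_0)$ and $v(W;\theta)$, computed with the pilot $V$ and $U$, differ from $v^*(W)$ by $O_p(\epsilon_n^{1/2})(1+\|W\|_F^2)$.

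Now $\rho/\epsilon_n^{1/4}\to1$ in probability. Comparing $\hat W$ with $W=0$ in Step 2 gives $\|\hat W\|_F^2=O_p(\epsilon_n^{-1/4})$. Comparing it with $W^*$ then gives

$$v(\hat W;\theta)\le\sigma^2_{\rm env}+O_p(\epsilon_n^{1/4}).\tag{A3}$$

It remains to bound the nonlinear part of $x_k$. This statistic is symmetric in the $L$ pairs of its batch and affine in each, and it equals $F_{\hat W}$ when the pairs coincide. Expand it in the errors $(B_l-\beta,S_l-\Sigma)$. The linear part is $dF_{\hat W}$ applied to the average error. The linear part of $y_k-x_k$ therefore has variance $\{1+o(1)\}(m/n)v(\hat W;\theta)$.

Every other term contains errors from at least two distinct pairs and is uncorrelated with the linear part. For deterministic $w$, $u$ and $b$,

$$E\{w^T(S_l-\Sigma)u\}^2\le C(m/n)\|w\|^2\|u\|^2,\qquad E\|(S_l-\Sigma)u\|^2\le C\epsilon_n\|u\|^2,$$

$$E\{w^T(B_l-\beta)b\}^2\le C(m/n)\|w\|^2\|b\|^2,\qquad E\|(B_l-\beta)b\|^2\le C\epsilon_n\|b\|^2.$$

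Each term is a product of independent scalar chains, formed by multiplying a vector successively by copies of $\Sigma$ or by independent errors. In each chain that contains an error, apply an inequality from the left column to the leftmost error, and those from the right column to the remaining errors. Since $m/n\le\epsilon_n$, a term with at least two errors has second moment at most $C(m/n)\epsilon_n\|\hat W\|_F^2$ with probability tending to one. The number of terms is bounded, so together they contribute $o_p(m/n)$. With (A3), this proves (A1). □

*Proof of Proposition 2.* Orthonormalize the residual of $X_1$ and $X_2$ separately, which affects neither assertion, and write $\beta=(\beta_1,\beta_2^*)$. Put

$$H(\lambda)=\beta^T\Sigma\{(\Sigma-\lambda I)^\dagger\}^2\beta,$$

partitioned conformably. Both asymptotic covariance matrices are block diagonal over the eigenvectors of $\Sigma$. By the formula underlying (2) and the Woodbury identity, the blocks for an eigenvalue $\lambda$, divided by $\lambda$, are as follows.

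| Eigenvector in | Partial envelope | Full envelope |
|---|---|---|
| $\mathcal E_1$ | $I$ | $I$ |
| $\mathcal E\cap\mathcal E_1^\perp$ | $I-(I+H_{11})^{-1}$ | $I$ |
| $\mathcal E^\perp$ | $I-(I+H_{11})^{-1}$ | $I-\{I+H_{11}-H_{12}(I+H_{22})^{-1}H_{21}\}^{-1}$ |

In the second row the partial envelope block is strictly smaller. In the third row the full envelope block is no larger, with equality if and only if $H_{12}(\lambda)=0$. Both assertions follow. □

*Proof of Theorem 3.* We pass to subsequences whenever bounded quantities are required to converge. Holding $\mu$ and $\beta_2^*$ fixed, we may take the observations to be independent $Y_i\sim N(\beta x_i,\Sigma)$, with $\sum_ix_ix_i^T=nI$. We work in the basis $(\Gamma,q_1,\dots,q_{r-d})$.

We begin with part (i) for $\gamma>0$. Fix $0<\gamma'<\gamma$ and let $n'=\lfloor\gamma'n\rfloor$. Let H index the $n'$ immaterial coordinates with the smallest $g_j$, let C index the other immaterial coordinates, and let E index the material ones. The subscript 0 denotes C and H together. Write $\Lambda_{\rm C}$ and $\Lambda_{\rm H}$ for the diagonal matrices of eigenvalues. Then

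$$G=\sum_{j\in{\rm C}}g_j\ge\{1-\gamma'/\gamma-o(1)\}(\sigma^2_{\rm std}-\sigma^2_{\rm env}).$$

*The direction of perturbation.* For $\phi\in[0,1]$, define the row vectors

$$h_j=a_j\lambda_j\bar c^T\Pi_j\quad(j\in{\rm H}),\qquad h_j=a_j\lambda_j\bar c^T\{\Pi_j+\phi(I-\Pi_j)\}\quad(j\in{\rm C}).$$

We claim that

$$h_j=A_j^*J_j-(0,\ \Xi_j\Omega^{-1/2}),\qquad\|A^*\|_F\le C,\qquad\|\Xi\|_F^2\le C\phi^2G,\tag{A4}$$

for matrices $A^*$ and $\Xi$ with rows $A_j^*$ and $\Xi_j$, where $\Xi_j=0$ for $j\in{\rm H}$. We regard $\Xi$ as indexed by C.

To see this, let $u$ be a unit vector with $\|J_j^Tu\|=\delta$. Then $\|\eta^Tu\|$ and $\|(\Omega-\lambda_jI)u\|$ are at most $C\delta$, and so $\|\eta^T\Omega^lu\|\le C\delta$ for $l<d$. Regularity forces $\delta\ge1/C$. The part of $h_j$ involving $\Pi_j$ is therefore $A_j'J_j$ with $\|A'_j\|\le C|a_j|$.

Write the remaining part of $h_j$ as $(\xi,\zeta)$; its squared norm is $\phi^2\lambda_jg_j$. Take

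$$A_j''=\xi(\eta^T\eta)^{-1}\eta^T,\qquad\Xi_j=A_j''(\Omega-\lambda_jI)-\zeta\Omega^{1/2}.$$

Then $A_j^*=A_j'+A_j''$ satisfies (A4), because $\eta$ is well conditioned with full column rank.

*A family of mixtures.* Fix $T>0$, and let $|t|\le T$. Let $Z_1$ and $Z_2$ be $n'\times d$ matrices whose corresponding entries form independent centered normal pairs, with variances $T/(n'n^{1/2})$ and covariance $t/(n'n^{1/2})$. In Frobenius norm,

$$Z_1,Z_2=O_p(n^{-1/4}),\qquad Z_2^TZ_1=tn^{-1/2}I_d+O_p(n^{-1}).\tag{A5}$$

Let $A$ have blocks $A_{\rm C}=tn^{-1/2}A_{\rm C}^*$ and $A_{\rm H}=tn^{-1/2}A_{\rm H}^*+Z_1$.

Given $Z=(Z_1,Z_2)$, define a parameter $\tilde\theta$ of the unrestricted linear model as follows. On the coordinates E and C, set

$$\tilde\beta_{\rm E}=\eta+tn^{-1/2}\Omega\Gamma^Tac^T,\qquad\tilde\beta_{\rm C}=A_{\rm C}\eta,$$

$$\tilde\Sigma_{\rm EE}=\Omega,\qquad\tilde\Sigma_{\rm CC}=\Lambda_{\rm C},\qquad\tilde\Sigma_{\rm CE}=A_{\rm C}\Omega-\Lambda_{\rm C}A_{\rm C}-tn^{-1/2}\Xi.$$

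These do not depend on $Z$. Given those coordinates, let

$$Y_{ij}=A_jJ_jv_i+Z_{2j}f_i+\lambda_j^{1/2}e_{ij}\qquad(j\in{\rm H}),\tag{A6}$$

where $Z_{2j}$ is a row of $Z_2$, the $e_{ij}$ are independent standard normal variables, and

$$v_i=\{x_i^T,\ (Y_{i{\rm E}}-\eta x_i)^T\Omega^{-1/2}\}^T,\qquad f_i=\Xi^T\Lambda_{\rm C}^{-1}Y_{i{\rm C}}.$$

Let $Q_{n,t}$ be the law of the sample, averaged over $Z$.

*The mixtures nearly lie in the model.* From (A5) and (A6), with errors in Frobenius norm,

$$\tilde\beta_{\rm H}=A_{\rm H}\eta+O_p(n^{-3/4}),\qquad\tilde\Sigma_{\rm HE}=A_{\rm H}\Omega-\Lambda_{\rm H}A_{\rm H}+O_p(n^{-3/4}),$$

$$\tilde\Sigma_{\rm HC}=Z_2\Xi^T+O_p(n^{-3/4}),\qquad\tilde\Sigma_{\rm HH}=\Lambda_{\rm H}+O_p(n^{-1/2}).$$

Thus $\tilde\beta_0-A\tilde\beta_{\rm E}=O_p(n^{-3/4})$. Next consider

$$R=\tilde\Sigma_{0{\rm E}}+\tilde\Sigma_{00}A-A\tilde\Sigma_{\rm EE}-A\tilde\Sigma_{{\rm E}0}A.$$

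Its last term is $O_p(n^{-3/4})$. Substituting the expansions above gives

$$R_{\rm H}=O_p(n^{-3/4}),\qquad R_{\rm C}=\Xi(Z_2^TZ_1-tn^{-1/2}I_d)+O_p(n^{-3/4})=O_p(n^{-3/4}).$$

Let $P$ be the projection onto the span of $(I_d,A^T)^T$, and let $Q=I-P$. That matrix and the basis matrix $(-A,I)^T$ of the orthogonal complement have all singular values at least 1. Hence

$$\|Q\tilde\beta\|_F\le\|\tilde\beta_0-A\tilde\beta_{\rm E}\|_F,\qquad\|Q\tilde\Sigma P\|_F\le\|R\|_F.$$

The parameter $\theta'=(P\tilde\beta,\ P\tilde\Sigma P+Q\tilde\Sigma Q)$ belongs to $\Theta_d$ and is within $O_p(n^{-3/4})$ of $\tilde\theta$. With probability tending to one, the eigenvalues of both covariance matrices are bounded above and away from zero. The Kullback–Leibler divergence between the two sample laws is therefore $O_p(n^{-1/2})$, and their total variation distance tends to zero in probability.

The contribution of $Z_1$ to the target is $a_{\rm H}^TZ_1\eta c=O_p(n^{-3/4})$. Consequently

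$$\psi(\theta')=\psi+tbn^{-1/2}+o_p(n^{-1/2}),\qquad b=\sigma^2_{\rm env}+\phi G.$$

Honesty now implies that, for each $t$ and each $\epsilon>0$,

$$\liminf_nQ_{n,t}\{\mathrm{dist}(\psi+tbn^{-1/2},I_n)\le\epsilon n^{-1/2}\}\ge1-\alpha.\tag{A7}$$

*The limit experiment.* We expand the likelihood ratio of $Q_{n,t}$ with respect to the law $P_n$ at $\theta$. By (A4), the perturbation of the coordinates E and C satisfies Lemma 2, with information for $t$ equal to

$$a^T\Gamma\Omega\Gamma^Ta+\sum_{j\in{\rm C}}\|h_j\|^2/\lambda_j.$$

Let $\mathcal V$ and $\mathcal F$ be the matrices with rows $v_i^T$ and $f_i^T$, and put $N_j=\mathcal VJ_j^T$. Under $P_n$,

$$n^{-1}(\mathcal V,\mathcal F)^T(\mathcal V,\mathcal F)=\mathrm{diag}(I,\ \Xi^T\Lambda_{\rm C}^{-1}\Xi)+o_p(1).\tag{A8}$$

Condition on the coordinates E and C, and integrate over $Z$ in (A6). Under $Q_{n,t}$, the vectors $\lambda_j^{-1/2}(Y_{1j},\dots,Y_{nj})^T$, $j\in{\rm H}$, are then independent and normal. They have means $t(n\lambda_j)^{-1/2}\mathcal Vh_j^T$ and covariance matrices $I+D_j$, where

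$$D_j=\frac{T(N_jN_j^T+\mathcal F\mathcal F^T)+t(N_j\mathcal F^T+\mathcal FN_j^T)}{\lambda_jn'n^{1/2}}.$$

Since $\max_j\|D_j\|_F=O_p(n^{-1/2})$, Lemma 2 applies conditionally. The means supply information $\sum_{j\in{\rm H}}\|h_j\|^2/\lambda_j+o_p(1)$ for $t$. By (A4) and (A8), the covariance matrices supply

$$\tfrac12\sum_{j\in{\rm H}}\|\partial D_j/\partial t\|_F^2\le C(n/n')\|\Xi\|_F^2+o_p(1)\le C_1\phi^2G/\gamma'+o_p(1),$$

which defines $C_1$.

By (A8), all the conditional variances converge in probability to constants along a subsequence. The conditional scores are therefore asymptotically independent of the score from E and C. All the scores are linear in $(t,T)$. Hence there are $\omega_1,\omega_2\in\mathbb R^2$, and statistics $\mathcal N_n$ converging in distribution to $N(0,I_2)$ under $P_n$, such that

$$\log\frac{dQ_{n,t}}{dP_n}=(t\omega_1+T\omega_2)^T\mathcal N_n-\|t\omega_1+T\omega_2\|^2/2+o_p(1).$$

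In particular, $Q_{n,t}$ is contiguous to $P_n$. The limit experiment has a sufficient statistic $X\sim N(t,1/\mathcal I)$, where $\mathcal I=\|\omega_1\|^2$ does not depend on $T$ and

$$0<\sigma^2_{\rm env}\le\mathcal I\le\sigma^2_{\rm env}+\phi^2G(1+C_1/\gamma').$$

Positivity holds because strong regularity bounds $\|\Pi_j\bar c\|$ away from zero. Take $\phi=\gamma'/(\gamma'+C_1)$, so that $\mathcal I\le b$.

*Conclusion.* By contiguity, the bound on the length of $I_n$ also holds under $Q_{n,t}$. Let $\psi_n$ be the midpoint of $I_n$, and put $\ell=(z\tau+2\epsilon)/b$. By (A7), the statistic $n^{1/2}(\psi_n-\psi)/b$ is within $\ell$ of $t$ with limiting $Q_{n,t}$-probability at least $1-\alpha$.

Along a subsequence, this statistic converges jointly with $\mathcal N_n$ under $P_n$, with its values taken in the extended real line. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) then yields a randomized estimator $\delta(X)$ such that

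$$\mathrm{pr}_t\{|\delta(X)-t|\le\ell\}\ge1-\alpha\qquad(|t|\le T).$$

Average this inequality over $t\in[-T,T]$, and integrate first over $t$ for fixed $X$. When $|X|\le T$, use the fact that a normal density gives most mass to an interval of given length when the interval is centered at its mean. The values $|X|>T$ contribute at most $\mathcal I^{-1/2}$ to the unnormalized integral. We obtain

$$1-\alpha\le2\Phi(\ell\mathcal I^{1/2})-1+(2T\mathcal I^{1/2})^{-1}.$$

Letting $T\to\infty$ and $\epsilon\to0$ gives $\tau^2\ge b^2/\mathcal I\ge b$. Thus

$$\tau^2\ge\sigma^2_{\rm env}+\Big(1-\frac{\gamma'}{\gamma}\Big)\frac{\gamma'}{\gamma'+C_1}(\sigma^2_{\rm std}-\sigma^2_{\rm env}).$$

The supremum of the coefficient over $\gamma'\in(0,\gamma)$ is $\kappa(\gamma)$. For $\gamma=0$, use the same argument with H empty and $\phi=0$.

For part (ii), again take H empty and $\phi=0$. For the $k$ indices with the largest $g_j$, replace $h_j$ by $a_j\lambda_j\bar c^T$. That is, shift row $j$ of $\beta$ by $tn^{-1/2}a_j\lambda_jc^T$ and leave row $j$ of $\Sigma$ unchanged. Add these $k$ coordinates to E, and extend $A$ by zero on them. Then $\tilde\beta_0-A\tilde\beta_{\rm E}$ and $R$ are $O(n^{-1})$, so $\tilde\theta$ is within $O(n^{-1})$ of $\Theta_{d+k}$. Both $b$ and $\mathcal I$ now equal the limit of $\sigma^2_{\rm env}+g_{(1)}+\dots+g_{(k)}$ along the chosen subsequence, and the concluding argument is unchanged. □

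*Proof of Corollary 1.* If $r/n\to0$, apply Theorems 1 and 2 with $m=\lfloor(n/r)^{1/2}\rfloor$. Otherwise, apply Theorem 3(i) along a subsequence on which $r/n\to\gamma>0$ and both variances converge, noting that $\kappa(\gamma)>0$. The last assertion follows from $\kappa(\infty)=1$. □
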